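# On the Convergence Rate of the Gradient Projection Method for Nonconvex Optimal Control Problems with Bang-Bang Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex optimal control problems whose objective grows at least like $\|u-u^*\|^{2\theta+2}$, Preininger and Vuong proved that the gradient projection method satisfies $\|u_k-u^*\|^2=O(k^{-1/\theta})$. We remove convexity for control-affine problems with box constraints and starting points near $u^*$. If $\theta\ge1$, the switching function has only transversal zeros, and the data are of class $C^d$ with $d\ge\theta+1$, the rate is $O(k^{-1/(2\theta-1)})$. This rate is attained with polynomial data for every odd $\theta$. For $\theta=1$ and $C^2$ data, no condition on the switching function is needed. The same rates hold for the $L^1$ error of the controls and the uniform error of the states. In the convex control-affine case we double their exponent for the states. For analytic data we also prove convergence from any starting point, without a growth condition, provided that the switching function of one weak cluster point has only transversal zeros.

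**Keywords:** Gradient projection method, Nonconvex optimal control, Bang-bang control, Convergence rate, Łojasiewicz inequality.

**Mathematics Subject Classification (2020).** 49J30, 49K15, 49M05, 90C26.

## 1 Introduction

If the control enters an optimal control problem linearly, the objective is not coercive in $L^2$ and the optimal control usually jumps between its bounds. The speed of the gradient projection method (GPM) then depends on the growth of the objective $J$ near the solution $u^*$. Preininger and Vuong [12, Theorem 3.2] assumed that $J$ is convex with $L$-Lipschitz gradient and that $J(u)-J(u^*)\ge\beta\|u-u^*\|^{2\theta+2}$ in the $L^2$-norm. For step sizes in $[\lambda_{\min},1/L]$ they obtained
$$\|u_k-u^*\|^2=O(k^{-1/\theta}),\qquad \sum_k\big(J(u_k)-J(u^*)\big)<\infty, \tag{1.1}$$
and deduced the rate $O(k^{-1/(2\theta)})$ for the states of control-affine systems. In this convex setting the objective error is in fact $O(k^{-1-1/\theta})$, an estimate that goes back to Dunn [6]. Faster rates are known for conditional gradient methods, again for convex problems [8].

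Convexity of $J$ is rarely available when the state equation is nonlinear. Veliov and Vuong [14] allow certain nonconvex objectives, but on strongly convex feasible sets, which arise after a particular discretization. Scagliotti [13] proves convergence of a gradient flow for analytic problems with a quadratic control cost and no control constraints. The general nonconvex theory based on the Kurdyka–Łojasiewicz inequality [7] yields sequences of finite length in the underlying Hilbert space. We shall see that this conclusion fails for bang-bang problems, even with polynomial data.

We consider the problem
$$\text{minimize } J(u):=g(x(T)) \tag{1.2}$$
subject to
$$\dot x=f(x,u):=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad x(0)=x_0\in\mathbb R^n, \tag{1.3}$$
$$u(t)\in U:=[-1,1]^m\quad\text{for a.e. }t\in[0,T]. \tag{1.4}$$
Explicit dependence on time and running costs affine in $u$ are included by adding state variables, which changes neither $J$ nor the iterates. In particular, the class (B1)–(B2) of [12] is covered.

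Our main result, Theorem 3.4, requires the growth condition only near $u^*$. For the step sizes above it gives
$$\|u_k-u^*\|^2+\|u_k-u^*\|_1+\|x_k-x^*\|_\infty=O(k^{-\nu}),\qquad J(u_k)-J(u^*)=O(k^{-(\theta+1)\nu})$$
in the following cases.

| Case | Additional assumptions | Starting point | $\nu$ |
|---|---|---|---|
| (a) | $\theta\ge1$, transversal zeros of the switching function, $C^d$ data with $d\ge\theta+1$ | near $u^*$ | $1/(2\theta-1)$ |
| (b) | $\theta=1$, $C^2$ data | near $u^*$ | $1$ |
| (c) | $J$ convex, $C^2$ data | arbitrary | $1/\theta$ |

The exponent in (a) is optimal for every odd $\theta$. Thus both assertions in (1.1) survive locally without convexity when $\theta=1$, and both can fail for polynomial problems when $\theta=3$. In case (c), only the $L^1$ and state estimates go beyond [6, 12]. Theorem 3.6 treats analytic problems with transversal zeros, assuming neither growth nor minimality.

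The proof of (a) combines the classical reduction to switching times (see, e.g., [2]) with an inequality of Bochnak and Łojasiewicz [3]. Theorem 3.6 uses Łojasiewicz's finite-length argument in the discrete form of [1], but measures length in $L^1$. Case (b) rests on a blow-up argument and an identity of Pohozaev type. Related error bounds were obtained under a stronger second-order condition by Osmolovskii and Veliov [10], and for finite-dimensional semi-algebraic functions by Drusvyatskiy and Ioffe [5].

Section 2 contains the assumptions and auxiliary results, Section 3 the convergence theorems, and Section 4 the examples on sharpness. Section 5 discusses the remaining restrictions.

## 2 Preliminaries

Let $\mathcal U$ be the set of measurable controls satisfying (1.4). We write $\|\cdot\|$ for the $L^2$-norm, $\|v\|_1=\sum_j\int|v_j|$ and $\|v\|_\infty=\max_j\operatorname{ess\,sup}|v_j|$. Note that
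$$\|u-v\|^2\le2\|u-v\|_1\qquad\forall u,v\in\mathcal U. \tag{2.1}$$
The letters $c,C$ denote positive constants that may change from line to line. The following assumption is in force throughout.

**Assumption (H1).** The data $g,f_0,\dots,f_m$ are of class $C^2$. The states $x[u]$, $u\in\mathcal U$, exist on $[0,T]$ and are uniformly bounded.

Let $p[u]$ solve $\dot p=-f_x(x,u)^\top p$, $p(T)=\nabla g(x(T))$. The gradient $\nabla J(u)$ is the *switching function* $\sigma[u]$, with components $\sigma_j[u]=\langle p[u],f_j(x[u])\rangle$. By Gronwall's inequality there is $L_1$ such that, for $u,v\in\mathcal U$,
$$\|x[u]-x[v]\|_\infty+\|p[u]-p[v]\|_\infty+\|\sigma[u]-\sigma[v]\|_\infty\le L_1\|u-v\|_1, \tag{2.2}$$
$$|J(v)-J(u)-\langle\sigma[u],v-u\rangle|\le\tfrac{L_1}2\|v-u\|_1^2. \tag{2.3}$$
In particular, $\nabla J$ has a Lipschitz constant $L>0$ in $L^2$. Differentiation gives
$$\dot\sigma_j[u]=q_j(x[u],p[u],u),\qquad q_j(x,p,w):=\langle p,\,Df_j(x)f(x,w)-f_x(x,w)f_j(x)\rangle. \tag{2.4}$$
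Hence all the functions $\sigma_j[u]$ have a common Lipschitz constant $L_0$ in $t$. We also use the standard fact that, since $f$ is affine in $u$, weak convergence in $\mathcal U$ implies uniform convergence of $x$, $p$ and $\sigma$, and hence convergence of $J$.

For a reference control $u^*$ we use the notation $x^*,p^*,\sigma^*$ and put $E(u):=J(u)-J(u^*)$. We call $u^*$ *stationary* if $u_j^*=-\operatorname{sgn}\sigma_j^*$ a.e. on $\{\sigma_j^*\ne0\}$ for every $j$. Local minimizers are stationary. The next assumption is the local version of (A5) in [12].

**Assumption (H2).** There are $\beta,\theta,r>0$ such that $E(u)\ge\beta\|u-u^*\|^{2\theta+2}$ for all $u\in\mathcal U$ with $\|u-u^*\|_1<r$.

**Lemma 2.1.** *Under (H2), the control $u^*$ is bang-bang and*
$$E(u)\ge\beta\|u-u^*\|_1^{\theta+1}\qquad\text{for }u\in\mathcal U,\ \|u-u^*\|_1<r. \tag{2.5}$$
*If $\theta=1$, then $u^*$ has finitely many switches.*

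*Proof.* The first assertion is known, cf. [4, Proposition 2.11]. Indeed, if $|u_j^*|\le1-\eta$ on a set $A$ of small positive measure, we may add $\eta1_A\operatorname{sgn}\sin(lt)$ to $u_j^*$. These perturbations have constant norm and tend weakly to zero as $l\to\infty$, contradicting (H2).

Consequently $\|u-u^*\|_1=\langle u^*,u^*-u\rangle$ is weakly continuous on $\mathcal U$. Every $u\in\mathcal U$ is a weak limit of bang-bang controls $u^l$, and for these $\|u^l-u^*\|^2=2\|u^l-u^*\|_1$. Applying (H2) to $u^l$ and passing to the limit gives (2.5).

Let $\theta=1$. Let $\bar u$ be obtained by averaging $u^*$ over the cells of a partition of mesh at most $2h$. Since $\bar u-u^*$ has mean zero on each cell,
$$E(\bar u)=\int_0^1\langle\sigma[u^*+s(\bar u-u^*)],\bar u-u^*\rangle\,ds\le L_0h\|\bar u-u^*\|_1.$$
For small $h$, (2.5) therefore gives $\|\bar u-u^*\|_1\le L_0h/\beta$.

Now let $y_i$ be the means of $u^*$ on a uniform partition of mesh $h$. On the union of cells $i$ and $i+1$, the $L^1$-distance of $u^*$ from its mean is at least $h|y_{i+1}-y_i|_1$. Applying the last estimate to the two partitions obtained by merging neighbouring cells in pairs, we get $\sum_i|y_{i+1}-y_i|_1\le2L_0/\beta$. Letting $h\to0$ shows that $u^*$ has bounded variation. Being bang-bang, it has finitely many switches. Q.E.D.

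**Lemma 2.2.** *There is a continuous matrix function $K_0$ on $\{0\le s\le t\le T\}$ such that the integral operator $K$ with kernel $K_0(t,s)$ for $s<t$ and $K_0(s,t)^\top$ for $s>t$ satisfies, for $u^*+v\in\mathcal U$,*
$$\|\sigma[u^*+v]-\sigma^*-Kv\|_\infty=o(\|v\|_1),\qquad E(u^*+v)=\langle\sigma^*,v\rangle+\tfrac12\langle Kv,v\rangle+o(\|v\|_1^2).$$

*Proof.* Put $H=\langle p,f(x,u)\rangle$ and evaluate all derivatives along $(x^*,p^*,u^*)$. Consider the system
$$\dot\xi=f_x\xi+f_uv,\quad\xi(0)=0,\qquad-\dot\zeta=f_x^\top\zeta+H_{xx}\xi+H_{xu}v,\quad\zeta(T)=\nabla^2g\,\xi(T).$$
Since $f$ is affine in $u$, (2.2) shows that the increments of $x$ and $p$ satisfy this system with residuals $o(\|v\|_1)$, measured in $L^1$ for the differential equations. By Gronwall's inequality, the increment of $\sigma$ equals $H_{ux}\xi+f_u^\top\zeta+o(\|v\|_1)$ uniformly in $t$.

Let $\dot\Phi=f_x\Phi$, $\Phi(0)=I$, $B=\Phi^{-1}f_u$, and
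$$W(t)=\Phi(T)^\top\nabla^2g\,\Phi(T)+\int_t^T\Phi^\top H_{xx}\Phi\,ds.$$
Variation of constants gives $H_{ux}\xi+f_u^\top\zeta=Kv$ with
$$K_0(t,s)=\big(H_{ux}(t)\Phi(t)+B(t)^\top W(t)\big)B(s).$$
This function is continuous because $f_u$ and $H_{ux}$ do not depend on $u$. Integration along the segment from $u^*$ to $u^*+v$ gives the expansion of $E$. Q.E.D.

For a stationary $u^*$, let $U_\tau$ be the face of $U$ on which $\langle\sigma^*(\tau),\cdot\rangle$ is minimal.

**Assumption (H3) (transversal zeros).** The control $u^*$ is stationary. Whenever $\sigma_j^*(\tau)=0$, we have $q_j(x^*(\tau),p^*(\tau),w)\ne0$ for all $w\in U_\tau$.

The function $q_j$ does not depend on $w_j$. So if only the $j$-th component of $\sigma^*$ vanishes at $\tau$, the condition just says $\dot\sigma_j^*(\tau)\neq0$. Zeros at $0$ or $T$ and simultaneous zeros are allowed. Conditions of this kind are customary in second-order theory [2, 11].

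Suppose that (H3) holds. Near a zero $\tau$ of $\sigma_j^*$ we have $u^*(t)\in U_\tau$, and $q_j$ has a fixed sign on this convex set. Hence $\sigma_j^*$ is strictly monotone near $\tau$. It follows that $u^*$ is bang-bang and that there are only finitely many pairs $(\tau_i,j_i)$, $i=1,\dots,N$, with $\sigma^*_{j_i}(\tau_i)=0$. Let $\epsilon_i$ be the corresponding signs of $q_{j_i}$.

Fix a small $\rho>0$, less than half the distance between any two distinct points of $\{0,T,\tau_1,\dots,\tau_N\}$, and set
$$I_i=[\tau_i-\rho,\tau_i+\rho]\cap[0,T],\qquad\Omega=\bigcup_iI_i\times\{j_i\},$$
$$\mathcal V=\{u\in\mathcal U:\ u_j(t)=u_j^*(t)\text{ for a.e. }(t,j)\notin\Omega\}.$$
Controls in $\mathcal V$ take values in $U_{\tau_i}$ on $I_i$. If $\rho$ is small enough, (2.2) and (2.4) therefore give $a,r_1>0$ such that $\|u-u^*\|_1\le r_1$ implies
$$-u_j^*(t)\,\sigma_j[u](t)\ge a\quad\text{a.e. outside }\Omega,\qquad\text{if }u\in\mathcal U, \tag{2.6}$$
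$$\epsilon_i\,\dot\sigma_{j_i}[u]\ge a\quad\text{a.e. on }I_i,\qquad\text{if }u\in\mathcal V. \tag{2.7}$$

For $z\in Z:=\prod_iI_i$, let $b(z)\in\mathcal V$ have $j_i$-th component $-\epsilon_i\operatorname{sgn}(t-z_i)$ on $I_i$. With $z^*=(\tau_1,\dots,\tau_N)$ we have $b(z^*)=u^*$ and $\|b(z)-b(z')\|_1=2|z-z'|_1$. By (2.3), the function $\Psi(z):=E(b(z))$ is differentiable relative to $Z$, with
$$\partial_i\Psi(z)=2\epsilon_i\,\sigma_{j_i}[b(z)](z_i). \tag{2.8}$$
Put $\chi(z):=\max\{|\partial_i\Psi(z)|:z_i\ne\tau_i\}$ and $\chi(z^*):=0$.

We recall two classical inequalities.

**Lemma 2.3.** *Let $\psi$ be real analytic near $0\in\mathbb R^N$, with $\psi(0)=0$. Then, for $y$ near $0$:*

*(i) $|\psi(y)|^\gamma\le C|\nabla\psi(y)|$ for some $\gamma\in[\frac12,1)$ and $C>0$ (Łojasiewicz [9]);*

*(ii) $|\psi(y)|\le2|y|\,|\nabla\psi(y)|$ (Bochnak and Łojasiewicz [3]).*

**Lemma 2.4.** *Let (H3) hold. The inequality*
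$$|\Psi(z)|^\gamma\le C\chi(z)\qquad\text{for }z\in Z\text{ near }z^* \tag{2.9}$$
*holds with some $\gamma\in[\frac12,1)$ if the data are real analytic. It holds with $\gamma=\theta/(\theta+1)$ if (H2) is satisfied and the data are of class $C^d$ for an integer $d\ge\theta+1$.*

*Proof.* The set $Z$ is covered by the polytopes $Z_\pi=\{z\in Z:z_{\pi(1)}\le\dots\le z_{\pi(N)}\}$, where $\pi$ runs through the permutations with $\tau_{\pi(1)}\le\dots\le\tau_{\pi(N)}$. Each has nonempty interior.

On $Z_\pi$, the terminal state is a composition of $N+1$ flows of fixed vector fields, whose durations are affine in $z$. These flows are also defined for small negative times. Hence, near $z^*$, $\Psi$ agrees on $Z_\pi$ with a function $\Psi_\pi$ that is defined on a full neighbourhood of $z^*$ and is as smooth as the data. The gradients agree on $Z_\pi$ as well.

Given $z\in Z_\pi\setminus\{z^*\}$, let $\psi$ be the restriction of $y\mapsto\Psi_\pi(z^*+y)$ to the coordinate subspace indexed by $\{i:z_i\ne\tau_i\}$. At $y=z-z^*$ we have $\psi(y)=\Psi(z)$ and $|\nabla\psi(y)|\le\sqrt N\chi(z)$. Only finitely many functions $\psi$ arise. In the analytic case, Lemma 2.3(i) thus gives (2.9) with the largest of their exponents.

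In the second case, apply Lemma 2.3(ii) to the Taylor polynomial of $\psi$ of degree $d$. This yields
$$\psi(y)\le2|y|\,|\nabla\psi(y)|+o(|y|^d).$$
At $y=z-z^*$, (2.5) gives $\psi(y)\ge\beta|y|^{\theta+1}$, so the remainder can be absorbed on the left. Thus $\psi(y)\le4|y||\nabla\psi(y)|\le C\psi(y)^{1/(\theta+1)}\chi(z)$, which is (2.9). Q.E.D.

## 3 Convergence Analysis

The algorithm is that of [12].

**Algorithm GPM.** Choose $u_0\in\mathcal U$ and step sizes $0<\lambda_k\le1/L$. For $k=0,1,\dots$, compute $x_k=x[u_k]$ and $p[u_k]$, and set
$$u_{k+1}=P_{\mathcal U}\big(u_k-\lambda_k\sigma[u_k]\big).$$

The projection $P_{\mathcal U}$ truncates each component pointwise to $[-1,1]$. We put $\mu_k:=\sum_{i<k}\lambda_i$. For a single step of size $\lambda\in(0,1/L]$ from $u\in\mathcal U$, we write
$$u^+:=P_{\mathcal U}(u-\lambda\sigma[u]),\qquad D:=\langle\sigma[u],u-u^+\rangle.$$

**Proposition 3.1.** *We have*
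$$J(u)-J(u^+)\ge\frac D2\ge\frac{\|u^+-u\|^2}{2\lambda}. \tag{3.1}$$
*If $w\in\mathcal U$ and $G:=\langle\sigma[u],u-w\rangle>0$, then*
$$D\ge\frac\lambda2\min\Big\{LG,\ \frac{G^2}{2\|u-w\|_1}\Big\}. \tag{3.2}$$

*Proof.* The variational inequality of the projection gives $\|u^+-u\|^2\le\lambda D$. Together with $J(u^+)\le J(u)-D+\frac L2\|u^+-u\|^2$, this proves (3.1).

The point $u^+$ minimizes $v\mapsto\langle\sigma[u],v-u\rangle+\|v-u\|^2/(2\lambda)$ on $\mathcal U$. Comparison with $u+s(w-u)$, where $s=\min\{1,\lambda G/\|w-u\|^2\}$, gives $D\ge sG/2$. Now use (2.1) and $\lambda L\le1$. Q.E.D.

For convex $J$ one can take $w=u^*$. In general $u^*-u$ may be an ascent direction (Example 4.3), and the next two propositions supply other comparison controls.

**Proposition 3.2.** *Let (H3) hold, and let (2.9) hold with $\gamma\in[\frac12,1)$. After decreasing $r_1$, every $u\in\mathcal V$ with $\|u-u^*\|_1\le r_1$ satisfies $u^+\in\mathcal V$ and*
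$$D\ge c\lambda|E(u)|^{3\gamma},\qquad D\ge c|E(u)|^\gamma\|u^+-u\|_1, \tag{3.3}$$
*where $c$ is independent of $u$ and $\lambda$.*

*Proof.* The inclusion $u^+\in\mathcal V$ follows from (2.6). We may assume $N\ge1$, since otherwise $\mathcal V=\{u^*\}$. Let $z_i$ minimize $|\sigma_{j_i}[u]|$ on $I_i$. By (2.7),
$$\epsilon_i\operatorname{sgn}(t-z_i)\,\sigma_{j_i}[u](t)\ge a|t-z_i|\qquad\forall t\in I_i. \tag{3.4}$$
Taking $t=\tau_i$ gives $|z_i-\tau_i|\le L_1r_1/a$. For small $r_1$, inequality (2.9) therefore applies at $z$. Moreover, each $z_i\ne\tau_i$ is then an interior point of $I_i$, hence a zero of $\sigma_{j_i}[u]$.

Put $w=b(z)$, $e=\|u-w\|_1$ and $G=\langle\sigma[u],u-w\rangle$. For a function $0\le v\le2$ of given integral, $\int|t-z_i|v$ is smallest when $v$ equals $2$ on an interval centred at $z_i$ and vanishes elsewhere. Thus
$$\int|t-z_i|\,v(t)\,dt\ge\frac18\Big(\int v\Big)^2. \tag{3.5}$$
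With (3.4), this gives $G\ge ae^2/(8N)$. From (2.8), (2.2) and (2.3) we get
$$\chi(z)\le2L_1e\le C\sqrt G,\qquad|E(u)-\Psi(z)|\le G+\tfrac{L_1}2e^2\le CG.$$
Since $G$ is bounded and $\gamma\ge\frac12$, (2.9) yields
$$|E(u)|^\gamma\le C\sqrt G. \tag{3.6}$$
If $G=0$, we are done. Otherwise (3.2) and $e\le C\sqrt G$ give $D\ge c\lambda G^{3/2}$, which proves the first estimate.

The increment $\Delta=u^+-u$ vanishes outside $\Omega$. It satisfies $|\Delta_j|\le\lambda|\sigma_j[u]|$ and $D=\sum_j\int|\sigma_j[u]|\,|\Delta_j|$. By (3.4), the part of $\Omega$ on which $|\sigma_j[u]|<\sqrt G$ has measure at most $2N\sqrt G/a$. Splitting $\Omega$ into this part and its complement, we obtain
$$\sqrt G\,\|\Delta\|_1\le\frac{2N}a\lambda G^{3/2}+D\le CD.$$
The second estimate follows from (3.6). Q.E.D.

**Proposition 3.3.** *Let (H2) hold with $\theta=1$. There are $c,r_2>0$ such that, for every $u\in\mathcal U$ with $\|u-u^*\|_1\le r_2$, some $w\in\mathcal U$ satisfies*
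$$\|w-u\|_1\le\|u-u^*\|_1,\qquad\langle\sigma[u],u-w\rangle\ge cE(u).$$

*Proof.* Let $\Gamma(u)$ be the supremum of $\langle\sigma[u],u-w\rangle$ over all $w\in\mathcal U$ with $\|w-u\|_1\le\|u-u^*\|_1$. By (2.3), $E(u)\le\Gamma(u)+\frac{L_1}2\|u-u^*\|_1^2$. It therefore suffices to show that $\Gamma(u)\ge c\|u-u^*\|_1^2$ near $u^*$.

Suppose instead that there are $u^l=u^*+v^l\in\mathcal U$ with $0<\delta_l:=\|v^l\|_1\to0$ and $\Gamma(u^l)=o(\delta_l^2)$. By convexity of $\mathcal U$,
$$\langle\sigma[u^l],u^l-w^l\rangle\le o(\delta_l^2)\quad\text{whenever }w^l\in\mathcal U,\ \|w^l-u^l\|_1=O(\delta_l). \tag{3.7}$$
Put $\omega_j=|\sigma_j^*|$. The choice $w^l=u^*$ and (2.2) give
$$\langle\sigma^*,v^l\rangle=\sum_j\int\omega_j|v_j^l|\le(L_1+o(1))\delta_l^2. \tag{3.8}$$

Let $\Sigma$ consist of $0$, $T$ and the switching times of $u^*$. This set is finite by Lemma 2.1. We call the closed intervals between consecutive points of $\Sigma$ *arcs*. On each arc, $\sigma_j^*$ and $\omega_j=-u_j^*\sigma_j^*$ are of class $C^1$.

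For $\tau\in\Sigma$, let $\mathcal A_\tau=\{j:\sigma_j^*(\tau)=0\}$. Given $R>0$, call $(t,j)$ *inner* if $|t-\tau|\le R\delta_l$ for some $\tau\in\Sigma$ with $j\in\mathcal A_\tau$. Split $v^l=v^{l,\rm in}+v^{l,\rm out}$ into its restrictions to the inner and the remaining pairs. Passing to a subsequence, we may assume that $\delta_l^{-2}\langle Kv^l,v^l\rangle\to\kappa$.

*Step 1: blow-up.* Fix $\tau\in\Sigma$. Below, $s$ ranges over $\mathbb R$, or over the appropriate half-line if $\tau\in\{0,T\}$. Along a further subsequence, independent of $R$, the vectors $\delta_l^{-1}(Kv^l)(\tau)$ converge, and
$$\big(v_j^l(\tau+\delta_ls)\big)_{j\in\mathcal A_\tau}\overset{*}{\rightharpoonup}V(s)\quad\text{locally in }L^\infty.$$
For $\pm s>0$, $V(s)$ lies in the box $Q_\pm=\prod_{j\in\mathcal A_\tau}\big([-1,1]-u_j^*(\tau\pm)\big)$, which contains $0$. The rescaled components with $j\notin\mathcal A_\tau$ tend to zero in $L^1_{\rm loc}$ by (3.8).

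Uniform continuity of $K_0$ gives, for $|t-\tau|\le R\delta_l$,
$$(Kv^l)(t)-(Kv^l)(\tau)=\big(K_0(\tau,\tau)-K_0(\tau,\tau)^\top\big)\int_\tau^tv^l+o(\delta_l).$$
For the components in $\mathcal A_\tau$ we thus have, locally uniformly in $s$,
$$\delta_l^{-1}(Kv^l)(\tau+\delta_ls)\to P(s),\qquad\delta_l^{-1}\sigma^*(\tau+\delta_ls)\to S(s).$$
Here $P'=AV$ with a skew-symmetric matrix $A$, and $S$ is linear on each half-line. By Lemma 2.2, the same components of $\delta_l^{-1}\sigma[u^l](\tau+\delta_ls)$ converge to $Y:=S+P$.

In (3.7), let $w^l$ be obtained from $u^l$ by replacing these rescaled components of $v^l$, for $|s|\le R$, by a measurable minimizer of $\langle Y(s),\cdot\rangle$ on $Q_\pm$. Passing to the limit shows that
$$\langle Y(s),V(s)\rangle=h(s):=\min_{y\in Q_\pm}\langle Y(s),y\rangle\le0\qquad\text{for a.e. }\pm s>0.$$

*Step 2: a Pohozaev-type identity.* The function $h$ is Lipschitz on each half-line. For a.e. $s_0$, the function $\langle Y(\cdot),V(s_0)\rangle-h$ has a local minimum at $s_0$ and is differentiable there. Hence $h'=\langle Y',V\rangle=\langle S',V\rangle$ a.e., because $\langle AV,V\rangle=0$. Since $sS'=S$, we get
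$$(sh)'=\langle2S+P,V\rangle.$$
The integrals of the left side over $[0,R]$ and $[-R,0]$ are $Rh(R)\le0$ and $Rh(-R)\le0$. Put $\ell_R:=\lim_l\delta_l^{-2}\langle\sigma^*,v^{l,\rm in}\rangle$. Summing over $\tau\in\Sigma$, we obtain
$$2\ell_R+\lim_l\delta_l^{-2}\langle Kv^l,v^{l,\rm in}\rangle\le0.$$
Next take $w^l=u^*+v^{l,\rm in}$ in (3.7). Since $\langle\sigma^*,v^{l,\rm out}\rangle\ge0$, Lemma 2.2 gives $\langle Kv^l,v^{l,\rm out}\rangle\le o(\delta_l^2)$. Therefore
$$2\ell_R+\kappa\le0\qquad\forall R>0. \tag{3.9}$$

*Step 3: the outer part.* We claim that
$$\varepsilon_R:=\limsup_l\ \delta_l^{-1}\sum_j\int|\dot\omega_j|\,|v_j^{l,\rm out}|\ \longrightarrow0\qquad\text{as }R\to\infty. \tag{3.10}$$
Fix $\eta>0$, an index $j$ and an arc. Let $F$ be the compact subset of the arc on which $|\dot\omega_j|\ge\eta$. Since $\omega_j\ge0$, it can vanish in $F$ only at an endpoint of the arc, and it grows linearly away from such an endpoint.

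Hence there is $c_\eta>0$, independent of $R$, such that $\omega_j\ge c_\eta R\delta_l$ on $F\cap\{v_j^{l,\rm out}\ne0\}$ for large $l$. By (3.8), $\int_F|v_j^{l,\rm out}|\le C\delta_l/(c_\eta R)$. Summing over arcs and indices gives $\varepsilon_R\le\eta+C_\eta/R$, which proves (3.10).

*Step 4: dilation.* Fix $M\ge1$. On each arc define $\phi_l$ by
$$\phi_l'(t)=\vartheta_l+\tfrac M2\max_j|v_j^l(t)|,$$
where the constant $\vartheta_l$, which depends on the arc, is chosen so that $\phi_l$ fixes both endpoints. Then $1-O(\delta_l)\le\vartheta_l\le1$. For large $l$, the map $\phi_l$ is thus an increasing bi-Lipschitz bijection of $[0,T]$ with $\phi_l'\le M+1$ and $|\phi_l(t)-t|\le M\delta_l$. Define
$$\tilde v^l(\phi_l(t)):=Mv^l(t)/\phi_l'(t).$$
On each arc the components of $\tilde v^l$ have the admissible sign and modulus at most $2$, so $u^*+\tilde v^l\in\mathcal U$. Since $\phi_l$ preserves order, a change of variables and the uniform continuity of $K_0$ give
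$$\|\tilde v^l\|_1=M\delta_l,\qquad\langle K\tilde v^l,\tilde v^l\rangle=(M^2\kappa+o(1))\delta_l^2,\qquad\langle\sigma^*,\tilde v^l\rangle=M\sum_j\int\omega_j(\phi_l(t))\,|v_j^l(t)|\,dt.$$

At an inner pair near $\tau$, the point $\phi_l(t)$ lies on the same side of $\tau$ as $t$, and $|\phi_l(t)-\tau|\le(M+1)|t-\tau|$. Hence
$$\omega_j(\phi_l(t))\le(M+1)\omega_j(t)+o(\delta_l).$$
At the other pairs we use
$$\omega_j(\phi_l(t))\le\omega_j(t)+M\delta_l|\dot\omega_j(t)|+o(\delta_l).$$
Both remainders are uniform in $t$. Applying (2.5) to $u^*+\tilde v^l$ and using Lemma 2.2, (3.8) and (3.9), we find
$$\beta M^2\le L_1M+M^2\big(\ell_R+\varepsilon_R+\kappa/2\big)\le L_1M+M^2\varepsilon_R.$$
By (3.10), this is false for large $R$ and $M$. Q.E.D.

We can now prove the main result.

**Theorem 3.4.** *Let (H1) and (H2) hold, and suppose that one of the following cases applies:*

*(a) $\theta\ge1$, (H3) holds, and the data are of class $C^d$ for an integer $d\ge\theta+1$. Put $\nu=1/(2\theta-1)$.*

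*(b) $\theta=1$. Put $\nu=1$.*

*(c) $J$ is convex. Put $\nu=1/\theta$.*

*Then there are $\varepsilon,C>0$ such that, for every $u_0\in\mathcal U$ with $\|u_0-u^*\|_1\le\varepsilon$, all step sizes $0<\lambda_k\le1/L$ and all $k$,*

*(i) $\ \|u_k-u^*\|^2+\|u_k-u^*\|_1+\|x_k-x^*\|_\infty\le C(1+\mu_k)^{-\nu}$;*

*(ii) $\ 0\le J(u_k)-J(u^*)\le C(1+\mu_k)^{-(\theta+1)\nu}$.*

*In case (c), every $u_0\in\mathcal U$ is allowed.*

*Proof.* Write $E_k=E(u_k)$ and $\delta_k=\|u_k-u^*\|_1$. By (3.1), $E_k$ is nonincreasing.

In cases (a) and (b), choose $r'\in(0,r)$ not exceeding the radius in Proposition 3.2 or 3.3, respectively. In case (a), Proposition 3.2 applies with $\gamma=\theta/(\theta+1)$ by Lemma 2.4. The control $u^*$ is a fixed point of each step and truncation is nonexpansive, so $\delta_{k+1}\le\Lambda\delta_k$ with $\Lambda=1+mTL_1/L$.

Choose $\varepsilon\le r'/\Lambda$ so small that $\delta_0\le\varepsilon$ implies $E_0\le\beta(r'/\Lambda)^{\theta+1}$. If $\delta_k\le r'/\Lambda$, then $\delta_{k+1}\le r'$, and (2.5) together with $E_{k+1}\le E_0$ gives $\delta_{k+1}\le r'/\Lambda$. Thus all iterates stay within distance $r'$ of $u^*$. In case (c), convexity along segments from $u^*$ extends (2.5), with a smaller $\beta$, to the whole bounded set $\mathcal U$. In all cases,
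$$E_k\ge0,\qquad\delta_k\le CE_k^{1/(\theta+1)}. \tag{3.11}$$

Put $\alpha=1/((\theta+1)\nu)$. We claim that
$$E_k-E_{k+1}\ge c\lambda_kE_k^{1+\alpha}\qquad\text{for }k\ge k_0, \tag{3.12}$$
where $\mu_{k_0}$ is bounded independently of $u_0$ and the step sizes.

In case (a), (2.6) shows that outside $\Omega$ each step moves the control towards $u^*$ by at least $a\lambda_k$, or makes it equal to $u^*$. Hence $u_k\in\mathcal V$ as soon as $\mu_k\ge2/a$. If this threshold is never reached, the theorem follows from boundedness. Otherwise, let $k_0$ be the first index at which it is reached, so that $\mu_{k_0}\le2/a+1/L$. Then (3.1) and (3.3) give (3.12), because $3\theta/(\theta+1)=1+\alpha$.

In case (b) take $w$ from Proposition 3.3, and in case (c) take $w=u^*$. If $E_k>0$, then (3.1), (3.2) and (3.11) give
$$E_k-E_{k+1}\ge c\lambda_k\min\{E_k,E_k^2/\delta_k\}\ge c\lambda_kE_k^{1+\theta/(\theta+1)}.$$
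This is (3.12) with $k_0=0$.

For $k\ge k_0$ and as long as $E_{k+1}>0$, convexity of $s\mapsto s^{-\alpha}$ yields
$$E_{k+1}^{-\alpha}-E_k^{-\alpha}\ge\alpha E_k^{-\alpha-1}(E_k-E_{k+1})\ge\alpha c\lambda_k.$$
Summation gives $E_k\le C(\mu_k-\mu_{k_0})^{-1/\alpha}$ for $k>k_0$. Since $E_k$ and $\mu_{k_0}$ are bounded, (ii) follows. Finally, (i) follows from (ii), (3.11), (2.1) and (2.2). Q.E.D.

**Remark 3.5.** If $\lambda_k\ge\lambda_{\min}>0$, then $\mu_k\ge\lambda_{\min}k$, which gives the rates in the introduction. Some restriction on $u_0$ is unavoidable without convexity, since every stationary control is a fixed point of the GPM. If (H2) holds on all of $\mathcal U$, as in [12], it suffices that $J(u_0)$ be close to the optimal value. Since $\|u-u^*\|_1$ is weakly continuous, the estimates also hold for every GPM sequence that has $u^*$ as a weak cluster point, with $C$ depending on the sequence.

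For analytic data, the growth condition in case (a) can be dropped as well.

**Theorem 3.6.** *Let (H1) hold with real analytic data, let $u_0\in\mathcal U$ be arbitrary, and let $0<\lambda_{\min}\le\lambda_k\le1/L$. Every weak cluster point of $\{u_k\}$ is stationary. If one of them, $u^*$, satisfies (H3), then $\sum_k\|u_{k+1}-u_k\|_1<\infty$, and there is $\theta\ge1$ such that*
$$\|u_k-u^*\|^2+\|u_k-u^*\|_1+\|x_k-x^*\|_\infty=O\big(k^{-\frac1{2\theta-1}}\big),\qquad0\le J(u_k)-J(u^*)=O\big(k^{-\frac{\theta+1}{2\theta-1}}\big).$$

*Proof.* Let $u^*$ be a weak cluster point, and keep the notation $E_k,\delta_k$. Monotonicity and weak continuity of $J$ give $E_k\downarrow0$. By (3.1), $\|u_{k+1}-u_k\|\to0$. For $w\in\mathcal U$ we have
$$\langle\sigma[u_k],u_{k+1}-w\rangle\le\lambda_k^{-1}\langle u_k-u_{k+1},u_{k+1}-w\rangle\to0.$$
Passing to the limit along the subsequence shows that $u^*$ is stationary.

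Assume (H3). If some $E_k$ vanishes, then by (3.1) the sequence is eventually constant and equal to $u^*$. So let all $E_k$ be positive. Take $\gamma$ from Lemma 2.4 and $r_1$ from Proposition 3.2.

Since $u^*$ is bang-bang, a subsequence $u_{k_l}$ converges to it in $L^1$. Fix an integer $n_0\ge2/(a\lambda_{\min})$. The increments tend to zero, so $u_{k_l+i}\to u^*$ in $L^1$ for $0\le i\le n_0$. By (2.6), $u_{k_l+n_0}\in\mathcal V$ for large $l$.

Whenever $u_k\in\mathcal V$ and $\delta_k\le r_1$, we have $u_{k+1}\in\mathcal V$. Moreover, (3.1), (3.3) and concavity of $s\mapsto s^{1-\gamma}$ give
$$\|u_{k+1}-u_k\|_1\le CE_k^{-\gamma}(E_k-E_{k+1})\le C_1\big(E_k^{1-\gamma}-E_{k+1}^{1-\gamma}\big). \tag{3.13}$$
Choose $k_0$ with $u_{k_0}\in\mathcal V$ and $\delta_{k_0}+C_1E_{k_0}^{1-\gamma}\le r_1$. By induction, $u_k\in\mathcal V$ and $\delta_k\le r_1$ for all $k\ge k_0$, so (3.13) holds for these $k$. Hence the sequence has finite length in $L^1$, its limit is $u^*$, and $\delta_k\le C_1E_k^{1-\gamma}$.

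The first estimate in (3.3) gives (3.12) with $\alpha=3\gamma-1$. Therefore $E_k=O(k^{-1/(3\gamma-1)})$. The assertions follow with $\theta=\gamma/(1-\gamma)$. Q.E.D.

## 4 Illustrations

We use a family of problems whose iterates can be analysed by hand. Shift the time interval to $[-1,1]$, let $m=1$, and consider
$$\text{minimize }\ 1+y(1)-x(1)^2+\varphi(x(1)),\qquad\dot x=u/2,\quad\dot y=tu,\quad x(-1)=y(-1)=0. \tag{4.1}$$
Here $\varphi\in C^2$, $\varphi(0)=0$ and $\varphi(s)\ge c|s|^{\theta+1}$ with $\theta\ge1$. Write $s=\frac12\int u$ and $b(s)(t)=\operatorname{sgn}(s-t)$. Since $\int b(s)=2s$ and $\int t\,b(s)=s^2-1$, inequality (3.5) gives
$$J(u)=\int_{-1}^1|t-s|\,|u-b(s)|\,dt+\varphi(s)\ge\tfrac18\|u-b(s)\|_1^2+\varphi(s).$$
Also $\|b(s)-b(0)\|_1=2|s|$. Thus $u^*=b(0)$ is the unique global minimizer and satisfies (H2) on all of $\mathcal U$. The switching function is
$$\sigma[u](t)=t-s+\tfrac12\varphi'(s).$$
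In particular $\sigma^*(t)=t$, and (H3) holds.

**Example 4.1 (the exponent $1/(2\theta-1)$ is attained).** Let $\theta>1$ and $\varphi(s)=\frac2{\theta+1}|s|^{\theta+1}$. For odd integers $\theta$ the data are polynomial. Start from $u_0=b(s_0)$, where $s_0>0$ satisfies $\theta s_0^{\theta-1}\le\frac12$ and may be arbitrarily small. Put $s_k=\frac12\int u_k$. While $s_k>0$, we have $\sigma[u_k](t)=t-z_k$ with $z_k=s_k-s_k^\theta$.

We claim that $0<s_k\le\dots\le s_0$, that $u_k=-1$ for $t>s_0$, and that
$$u_k(t)=\max\Big\{-1,\ 1-\sum_{i<k}\lambda_i(t-z_i)_+\Big\}\qquad\text{for }t<s_0. \tag{4.2}$$
Assume this for some $k$. The map $s\mapsto s-s^\theta$ increases on $[0,s_0]$, so $z_k\le z_i$ for $i<k$. Hence $u_k=1$ for $t\le z_k$, and the next step leaves these values unchanged. For $t>z_k$, it subtracts $\lambda_k(t-z_k)$ and truncates at $-1$. This gives the formula for $u_{k+1}$ and shows that $b(z_k)\le u_{k+1}\le u_k$. Consequently
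$$s_k/2\le z_k\le s_{k+1}\le s_k,$$
which completes the induction.

To the right of $z_k$, the function $u_k+1$ is positive on an interval $(z_k,z_k+w_k)$ and zero beyond it. By (4.2), it is concave on this interval and starts from the value $2$. Therefore
$$w_k\le\int_{z_k}^1(u_k+1)\,dt=2(s_k-z_k)=2s_k^\theta.$$
The next step changes the control only on this interval, so
$$s_k-s_{k+1}\le\tfrac14\lambda_kw_k^2\le\lambda_ks_k^{2\theta}.$$
Using $s_{k+1}\ge s_k/2$, we obtain $s_{k+1}^{1-2\theta}-s_k^{1-2\theta}\le(2\theta-1)4^\theta\lambda_k$. Thus
$$s_k\ge c(1+\mu_k)^{-1/(2\theta-1)}.$$
Finally,
$$\|u_k-u^*\|^2\ge4z_k\ge2s_k,\qquad|x_k(1)-x^*(1)|=s_k,\qquad E(u_k)\ge\tfrac2{\theta+1}s_k^{\theta+1}.$$
For odd $\theta\ge3$, every estimate in Theorem 3.4(a) is therefore of exact order, for every admissible choice of step sizes.

Now take $\theta=3$, a small $s_0$ and a constant step size. Then $\|u_k-u^*\|^2\asymp k^{-1/5}$ and $E(u_k)\asymp k^{-4/5}$, so both assertions in (1.1) fail. Moreover, by the Cauchy–Schwarz inequality,
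$$\|u_{k+1}-u_k\|\ge\frac{2(s_k-s_{k+1})}{\sqrt{w_k}}\ge1-\frac{s_{k+1}}{s_k}.$$
The right side is not summable, since $s_k\to0$. The iterates thus have infinite length in $L^2$, and the $L^1$-length in Theorem 3.6 cannot be replaced by the $L^2$-length.

**Example 4.2 (the smoothness in (a) cannot be lowered for $\theta>1$).** Let $\theta>1$, $M>3(\theta+1)$ and
$$\varphi(s)=|s|^{\theta+1}\big(2+\sin(M\log|s|)\big),\qquad\varphi(0)=0.$$
This function is of class $C^d$ for every integer $d<\theta+1$, and (H1)–(H3) hold. Its derivative has positive zeros accumulating at $0$. At each such zero, $\sigma[b(s)](t)=t-s$, so $b(s)$ is a fixed point of the GPM. Convergence to $u^*$ therefore fails for starting points arbitrarily close to $u^*$.

**Example 4.3 (cases (b) and (c)).** For $\varphi(s)=s^2/4$, problem (4.1) falls under case (b), and
$$\langle\sigma[b(s)],u^*-b(s)\rangle=s^2/2>0\qquad(s\ne0).$$
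So the direction towards the solution can be an ascent direction arbitrarily near $u^*$.

The order in case (b) is exact for the controls and the objective in every problem in which $u^*$ has a switch, provided that $u_0$ is Lipschitz. Indeed, each component of $u_k$ then has Lipschitz constant at most $\operatorname{Lip}(u_0)+L_0\mu_k$. On one side of the switch, the switching component differs from that of $u^*$ by at least $\frac12$ on an interval of length $c(1+\mu_k)^{-1}$. Hence $\|u_k-u^*\|^2\ge c(1+\mu_k)^{-1}$, and (H2) gives $E(u_k)\ge c(1+\mu_k)^{-2}$.

For case (c), take the problem of [12, Example 3.4], that is, $J(u)=\int_0^1t^\theta u\,dt$ with $u_0=0$. Let $\theta$ be a positive integer and add the state $\dot x=u$. Then $u_k=\max\{-1,-\mu_kt^\theta\}$, and for $\mu_k\ge1$,
$$x_k(1)-x^*(1)=\|u_k-u^*\|_1=\tfrac\theta{\theta+1}\,\mu_k^{-1/\theta}.$$
So the exponent $1/\theta$ for the states cannot be increased.

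## 5 Concluding remarks

For sufficiently smooth control-affine problems with transversal zeros, dropping convexity changes the local rate exponent of the GPM from $1/\theta$ to $1/(2\theta-1)$. Example 4.1 shows the reason. A switch at distance $s$ from its optimal position moves only through a layer of width $O(s^\theta)$, in which the gradient is also $O(s^\theta)$. Its speed is therefore $O(s^{2\theta})$.

Our arguments use the affine structure (1.3), which the abstract convex theorem in [12] does not require. Optimality of the exponent under the hypotheses of Theorem 3.4(a) has been shown only for odd integers $\theta$. For nonconvex problems with $\theta>1$ that violate (H3), the rate of convergence remains open.
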